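\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\DMS}{\mathtt{DMS}}
\newcommand{\SDMS}{\mathtt{SDMS}}
\newcommand{\derives}{\mathrel{{:}{-}}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\mg}{\mathit{magic}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\Ground}{\mathit{Ground}}
\newcommand{\Env}{\mathit{Env}}
\newcommand{\Inst}{\mathit{Inst}}
\newcommand{\Dem}{\mathit{Dem}}
\newcommand{\Read}{\mathit{Read}}
\newcommand{\Need}{\mathit{Needed}}
\newcommand{\var}{\mathit{variant}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\want}{\mathit{want}}
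\newcommand{\avoid}{\mathit{avoid}}
\newcommand{\inp}{\mathit{in}}

\title{Signed Magic Sets for Stratified\\ Disjunctive Datalog Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magic Set methods for disjunctive Datalog under stable models pass relevance from each head atom of a rule to all the others, up to a fixpoint. A bound query therefore reaches everything that is linked to it by disjunctions. This paper shows that, for programs with stratified negation, this closure is unnecessary. A new rewriting is presented in which magic atoms carry a sign. A rule is activated when \emph{one} of its head atoms is wanted true or \emph{all} of them are wanted false. The rewriting preserves brave and cautious answers. With the same binding strategy, it instantiates a subset of the source rules instantiated by Dynamic Magic Sets, and its stable models are no more numerous.

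The method is then proved optimal for free programs, in which every rule has its own guard relation and no variable is repeated among the intensional atoms of a rule. Suppose that the database specifies a conjunctive goal, and that facts for intensional predicates may be supplied after grounding. Then, on every database, the standard instantiation of \emph{every} equivalent program without built-ins uses all facts used by the signed rewriting. The signed instantiation is also the smallest possible, up to a constant factor.

Finally, for hierarchical programs with connected rules, a ground query over a database of bounded degree yields a ground program of constant size. On a repair program from data integration, Dynamic Magic Sets have exponentially many stable models under every binding strategy, whereas the signed rewriting has two.

\medskip\noindent
\emph{Key words:} Logic Programming, Stable Models, Magic Sets, Answer Set Programming, Instance Optimality, Data Integration
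\end{abstract}

\section{Introduction}

Disjunctive Datalog with stratified negation is a query language for incomplete and inconsistent data \cite{EGM}. Its systems first instantiate a program and then search for stable models. The cost of both phases depends on how much of the program is treated as relevant to the query. For ordinary Datalog, relevance is captured by the Magic Set method \cite{BMSU,BR}, which follows rules from head to body, starting at the query.

Disjunction adds a second direction. The rule $a\vee b$ supports $a$ only when $b$ is false, so a question about $a$ raises a question about $b$. The method of Greco \cite{Gr} and the Dynamic Magic Sets ($\DMS$) of Alviano, Faber, Greco and Leone \cite{AFGL} accordingly propagate relevance from head to head. They then treat $b$ exactly as they treated $a$. Given
\[
a_1\vee a_2,\qquad a_2\vee a_3,\qquad \dots,\qquad a_{n-1}\vee a_n
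\]
and the query $a_1$, they retain the whole program. Yet the first rule suffices. One may choose $a_1$ true and $a_2$ false, and the second rule cannot object, because $a_3$ is available to satisfy it.

This raises the question of how much of a disjunctive program a query really needs. We answer it with a new rewriting and a matching lower bound. The contributions are as follows.

\begin{itemize}
\item[$\blacktriangleright$] We define Signed Dynamic Magic Sets ($\SDMS$). We prove that they preserve brave and cautious answers for all disjunctive programs with stratified negation, under every sideways information passing strategy (SIPS) (Theorem~\ref{thm:equiv}). In contrast to $\DMS$, the rewriting does not keep a counterpart of every stable model. It is only guaranteed to keep a witness for each satisfiable goal, and completeness needs a different proof.

\item[$\blacktriangleright$] We prove that $\SDMS$ is at least as selective as $\DMS$ with the same SIPS, in both phases. It instantiates a subset of the source rules, and its stable models embed injectively into those of $\DMS$ (Theorem~\ref{thm:dom}).

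\item[$\blacktriangleright$] We prove that $\SDMS$ is instance optimal for \emph{free} programs, a class that contains the Strategic Companies program of \cite{AFGL} and can represent every ground stratified program (Theorem~\ref{thm:opt}). The setting is that of a conjunctive goal stored in the database, with input facts supplied after grounding. The comparison ranges over all equivalent programs without built-ins, whether or not they come from a Magic Set method. For a certain program that is not free, our lower bound cannot be attained unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:sharp}).

\item[$\blacktriangleright$] We show that, when the head predicates of each rule share a stratum, relevance passes from head to head at most once per stratum (Proposition~\ref{prop:once}). For hierarchical connected programs, ground queries and bounded degree, the size of the instantiation is independent of the size of the database (Theorem~\ref{thm:local}). The improvement over $\DMS$ is unbounded already for the data integration encoding of \cite{AFGL} (Proposition~\ref{prop:sep}).
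\end{itemize}

Two ingredients come from earlier work. Activating a clause only when all its head atoms are goals is the idea of non-Horn magic sets for classical refutation \cite{HIOK,LRW}. The partial interpretations in our correctness proof are essentially Johnson's cyclic strong covers \cite{Jo99,Jo03}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} presents the rewriting, proves it correct, and compares it with $\DMS$. Optimality is established in Section~\ref{sec:opt}. Section~\ref{sec:local} treats locality and data integration. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Disjunctive Datalog Programs with Stratified Negation}

A \emph{program} is a finite set of function-free rules
\[
h_1\vee\dots\vee h_n\derives b_1,\dots,b_j,\ \naf c_1,\dots,\naf c_m \qquad(n\ge 1).
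\]
The sets of the $h_i$, $b_i$ and $c_i$ in a rule $r$ are denoted by $H(r)$, $B^+(r)$ and $B^-(r)$. Rules are \emph{safe}: every variable occurs in $B^+(r)$. There are no built-in predicates. Predicates are divided into extensional (EDB) ones, which are defined only by facts, and intensional (IDB) ones. We write $\Ground(\p)$ for the ground instances of the rules of $\p$, and $B_\p$ for its ground atoms. Both are taken over a finite set containing all constants under consideration. By safety, the choice of this set does not affect the semantics.

The \emph{reduct} $\p^M$ consists of the rules $r\in\Ground(\p)$ with $B^-(r)\cap M=\emptyset$, with their negative literals erased. A set $M$ is a \emph{stable model} if it is a minimal model of $\p^M$. A \emph{query} $\Q$ is an IDB atom. Its \emph{brave} answers are its instances that belong to some stable model, and its \emph{cautious} answers are those that belong to all of them.

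If $M$ is stable and $\emptyset\neq X\subseteq M$, then $M\setminus X$ violates a rule of the reduct. Hence some $r\in\Ground(\p)$ satisfies
\begin{equation}\label{eq:support}
B^+(r)\subseteq M\setminus X,\qquad B^-(r)\cap M=\emptyset,\qquad \emptyset\neq H(r)\cap M\subseteq X .
\end{equation}

A program is \emph{stratified} if its predicates can be given levels such that, in every rule, each head predicate has a level at least that of each positive body predicate and greater than that of each negated one. As in \cite{AFGL}, the predicates of one head may have different levels. The following fact is standard.

\begin{lemma}\label{lem:exist}
Every stratified program has a stable model.
\end{lemma}
\begin{proof}
Give each ground rule the largest level occurring in its head. For $i=0,1,\dots$, choose a minimal set $M_i$ of atoms of level $i$ such that $M_0\cup\dots\cup M_i$ satisfies the rules of level $i$. A choice exists, since the set of all atoms of level $i$ satisfies these rules. The union $M$ is a model. If $L\subsetneq M$ were a model of $\p^M$, then at the least level $i$ where $L$ and $M$ differ, $L$ would contradict the minimality of $M_i$.
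\end{proof}

\subsection{Program Instantiation}

The \emph{envelope} $\Env(\Pi)$ of a program $\Pi$ is the least set $E$ such that $H(r)\subseteq E$ for all $r\in\Ground(\Pi)$ with $B^+(r)\subseteq E$. The \emph{instantiation} of $\Pi$ is
\[
\Inst(\Pi)=\{r\in\Ground(\Pi)\mid B^+(r)\subseteq \Env(\Pi)\}.
\]
This is the standard bottom-up instantiation, without further simplification. If $\Pi'\subseteq\Pi$, then $\Pi'$ and $\Ground(\Pi')\cap\Inst(\Pi)$ have the same stable models. Indeed, the stable models of both are contained in $\Env(\Pi)$, and every subset of $\Env(\Pi)$ satisfies the omitted rules and their reducts.

\subsection{Sideways Information Passing and Dynamic Magic Sets}

An \emph{adornment} $\alpha$ of an IDB atom $a=p(\bar t)$ marks each argument as bound or free. The atom $\mg(a^\alpha)$ has a new predicate, determined by $p$ and $\alpha$, and retains only the bound arguments. Predicates of arity $0$ receive magic atoms too. The ground atom $\mg(a^\alpha)$ \emph{matches} all ground $p$-atoms that agree with $a$ on the bound positions. A query is adorned by marking its constants as bound.

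Atoms in a rule are always understood as occurrences. For each rule $r$ and adorned head atom $h^\alpha$, a \emph{SIPS} gives a strict partial order $\prec$ on the atoms of $r$, and for each atom a subset of its variables, which the atom \emph{binds}. The atom $h$ precedes all others and binds only variables in bound positions. Apart from $h$, only positive body atoms precede anything. In every other IDB atom $b$, an argument is marked as bound if it is a constant or is bound by a predecessor of $b$. We write $\pre(b)$ for the positive body atoms that precede $b$.

The program $\DMS(\Q,\p)$ of \cite{AFGL} contains the EDB facts and the \emph{seed}, which is the magic atom of the adorned query. For every adorned predicate reached from the seed, every rule $r$, and every head atom $h^\alpha$ of $r$ with that predicate, it also contains:
\begin{itemize}
\item a \emph{magic rule} $\mg(b^\beta)\derives\mg(h^\alpha),\pre(b)$ for every other IDB atom $b$ of $r$, where $\beta$ is given by the SIPS;
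\item a \emph{modified rule}, obtained by adding the magic atoms of all head atoms to the body of $r$.
\end{itemize}
For a stable model $M$ of $\p$, let $\var(M)$ be the least set that contains the EDB facts and the seed, satisfies the magic rules, and contains every atom of $M$ matched by one of its magic atoms. We need the next result only for comparisons with $\DMS$.

\begin{lemma}[{\cite[Lemma 3.24 in the arXiv version]{AFGL}}]\label{lem:variant}
If $M$ is a stable model of a stratified program $\p$, then $\var(M)$ is a stable model of $\DMS(\Q,\p)$.
\end{lemma}

\section{Signed Magic Set Method}\label{sec:method}

Throughout this section, $\p$ is a stratified program, including its EDB facts, and an arbitrary SIPS is fixed.

\subsection{Overview of Signed Propagation}

A brave query asks for a stable model in which an atom is true. A cautious query is refuted by one in which an atom is false. These two demands concern different rules.

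If $a$ is wanted true, every rule with $a$ in its head is a candidate for supporting it. We then want the body of that rule true and its other head atoms false. If $a$ is wanted false, a rule with $a$ in its head is an obstacle only when all its other head atoms are wanted false as well. We then want its body false. Otherwise we ignore the rule.

It is not evident that this is safe. An ignored rule still has to be satisfied, and demands can conflict. Moreover, a SIPS lets demands depend on the truth of body atoms, which may in turn depend on which rules are ignored.

\subsection{$\SDMS$ Algorithm}

We use two copies $\mg^+$ and $\mg^-$ of each magic predicate.

\begin{definition}[Triggers]
Let $r$ be a rule with IDB head $h_1\vee\dots\vee h_n$. A \emph{supporting trigger} of $r$ is a set $\{\mg^+(h_i^\alpha)\}$, and its \emph{leader} is $h_i^\alpha$. A \emph{blocking trigger} is a set $\{\mg^-(h_1^{\alpha_1}),\dots,\mg^-(h_n^{\alpha_n})\}$, and its leader is $h_1^{\alpha_1}$. The head atoms represented in a trigger are its \emph{trigger atoms}. The trigger \emph{prescribes} a sign for each remaining atom of $r$:
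\begin{center}
\begin{tabular}{l|ccc}
 & positive body & negative body & other head atoms\\ \hline
supporting & $+$ & $-$ & $-$\\
blocking & $-$ & $+$ & (none)
\end{tabular}
\end{center}
\end{definition}

The rewriting is given in Figure~\ref{fig:alg}. Its \emph{seeds} are ground signed magic atoms. For a query $\Q$ with adornment $\alpha$, the \emph{brave seed} is $\mg^+(\Q^\alpha)$ and the \emph{cautious seed} is $\mg^-(\Q^\alpha)$. The rules produced do not depend on the EDB facts. If every predicate has at most $k$ adornments, a rule with $n$ head atoms has at most $nk+k^n$ triggers.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{\small
\textbf{Algorithm} $\SDMS(S,\p)$\\
\textbf{Input:} a stratified program $\p$ and a set $S$ of seeds.
\begin{enumerate}\itemsep0pt
\item Let $\Sigma$ consist of $S$ and the EDB facts. Let $A$ be the set of predicates in $S$.
\item While some rule $r$ has an unprocessed trigger $\kappa$ whose predicates all lie in $A$:
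\begin{enumerate}\itemsep0pt
\item add to $\Sigma$ the \emph{modified rule} obtained by adding $\kappa$ to the body of $r$;
\item for each IDB atom $b$ of $r$ that is not a trigger atom, add to $\Sigma$ the \emph{magic rule}
\[ \mg^\sigma(b^\beta)\derives \kappa,\ \pre(b) \]
and add its head predicate to $A$. Here $\sigma$ is the prescribed sign, and $\beta$ and $\pre(b)$ are given by the SIPS for $r$ and the leader of $\kappa$.
\end{enumerate}
\item Return $\Sigma$.
\end{enumerate}}}
\caption{Signed Dynamic Magic Set algorithm}\label{fig:alg}
\end{figure}

\begin{example}[Strategic Companies]\label{ex:sc}
The running example of \cite{AFGL} is, with shortened predicate names,
\[
\begin{array}{l}
sc(C_1)\vee sc(C_2)\derives prod(P,C_1,C_2).\\
sc(C)\derives ctrl(C,C_1,C_2,C_3),\ sc(C_1),\ sc(C_2),\ sc(C_3).
\end{array}
\]
Let the EDB atoms pass all bindings, and write $yes$ and $no$ for the two magic predicates. The brave query $sc(c)$ gives the seed $yes(c)$ and the magic rules
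\[
\begin{array}{ll}
no(C_2)\derives yes(C_1),\ prod(P,C_1,C_2). & no(C_1)\derives yes(C_2),\ prod(P,C_1,C_2).\\
yes(C_i)\derives yes(C),\ ctrl(C,C_1,C_2,C_3). & no(C_i)\derives no(C),\ ctrl(C,C_1,C_2,C_3).
\end{array}
\]
where $i=1,2,3$. The disjunctive rule has three modified versions, with triggers $\{yes(C_1)\}$, $\{yes(C_2)\}$ and $\{no(C_1),no(C_2)\}$. The other rule has two, with triggers $\{yes(C)\}$ and $\{no(C)\}$. No magic rule leads from $no$ across $prod$, whereas $\DMS$ computes a transitive closure over that relation.
\end{example}

\subsection{Query Equivalence Result}

Let $\Sigma=\SDMS(S,\p)$, and let $J$ be a set of ground atoms over the predicates of $\p$ and $\Sigma$. An IDB atom $a$ is \emph{$\sigma$-demanded} in $J$ if it is matched by a magic atom of $J$ with sign $\sigma$. We also say that $J$ \emph{demands the literal} $a$ if $\sigma=+$, and the literal $\naf a$ if $\sigma=-$. By convention, EDB atoms are always demanded with both signs, and an EDB fact is its own modified rule, with an empty trigger. Let $\Dem(J)$ be the set of atoms demanded in $J$ with some sign.

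We call $J$ \emph{closed} if it contains the seeds and satisfies the magic rules. Triggers of a ground rule are obtained by applying its substitution to triggers of its source rule.

\begin{lemma}\label{lem:prop}
Let $J$ be closed and $r\in\Ground(\p)$.
\begin{enumerate}
\item If a head atom of $r$ is $+$-demanded in $J$, then $J$ contains a supporting trigger of $r$ led by that atom. If all head atoms are $-$-demanded, then $J$ contains a blocking trigger of $r$.
\item Let $\kappa\subseteq J$ be a trigger of $r$. If $B^+(r)\subseteq J$, then every atom of $r$ other than the trigger atoms is demanded with its prescribed sign. In particular, all atoms of $r$ lie in $\Dem(J)$.
\item Let $\kappa\subseteq J$ be a trigger of $r$. If $B^+(r)\not\subseteq J$, then some atom of $B^+(r)\setminus J$ is demanded with its prescribed sign.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1), the magic atoms that match the head atoms form the trigger. Their predicates lie in $A$, so the algorithm has processed it. In (2), all magic rules generated for $r$ and $\kappa$ have true bodies. In (3), take a $\prec$-minimal positive body atom $b\notin J$. Either $b$ is an EDB atom, or its magic rule has a true body.
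\end{proof}

The proofs in \cite{AFGL} show that relevant false atoms form an unfounded set. That approach is not available here, because an ignored rule may well be able to support an atom that we regard as false. We use the following notion instead.

\begin{definition}[Autarkies]
A pair $\langle T,F\rangle$ of disjoint subsets of $B_\p$ is an \emph{autarky} for $\p$ if:
\begin{enumerate}
\item[(A1)] every $r\in\Ground(\p)$ with $H(r)\subseteq F$ has $B^+(r)\cap F\ne\emptyset$ or $B^-(r)\cap T\neq\emptyset$;
\item[(A2)] for every nonempty $X\subseteq T$, some $r\in\Ground(\p)$ has $B^+(r)\subseteq T\setminus X$, $B^-(r)\subseteq F$ and $H(r)\subseteq X\cup F$.
\end{enumerate}
\end{definition}

The next lemma is due to Johnson, in the language of cyclic strong covers and for heads within one stratum \cite{Jo99}; see also \cite[Theorems 2.9 and 3.2]{Jo03}. We include a proof for our setting.

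\begin{lemma}\label{lem:ext}
If $\langle T,F\rangle$ is an autarky for $\p$, then $\p$ has a stable model $M$ with $T\subseteq M$ and $M\cap F=\emptyset$.
\end{lemma}
\begin{proof}
Delete from $\Ground(\p)$ every rule $r$ such that $H(r)$ meets $T$, or $B^+(r)$ meets $F$, or $B^-(r)$ meets $T$. In the remaining rules, erase all literals over $T\cup F$. By (A1), no head becomes empty. The resulting program $R$ is stratified, so it has a stable model $N$. The set $M=T\cup N$ is disjoint from $F$ and is a model of $\p$.

Let $L\subseteq M$ be a model of $\p^M$. If $X=T\setminus L$ were nonempty, the rule given by (A2) would yield a rule of $\p^M$ violated by $L$. Thus $T\subseteq L$. Every rule of $R^N$ comes from a rule of $\p^M$ by erasing body atoms in $T$ and head atoms in $F$. Hence $L\setminus T$ is a model of $R^N$, and so $L\setminus T=N$. Therefore $L=M$.
\end{proof}

\subsubsection{Soundness of the Signed Method}

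\begin{theorem}\label{thm:sound}
For every stable model $M'$ of $\Sigma$, there is a stable model $M$ of $\p$ with $M'\cap B_\p=M\cap\Dem(M')$.
\end{theorem}
\begin{proof}
Put $T=M'\cap B_\p$ and $F=\Dem(M')\setminus M'$. The set $M'$ is closed. We show that $\langle T,F\rangle$ is an autarky.

For (A1), let $H(r)\subseteq F$. Either some head atom is $+$-demanded or all are $-$-demanded, so $M'$ contains a trigger of $r$. If $B^+(r)\not\subseteq M'$, then $B^+(r)$ meets $F$ by Lemma~\ref{lem:prop}(3). Otherwise, since $M'$ satisfies the modified rule and its head is false, $B^-(r)$ meets $T$.

For (A2), apply \eqref{eq:support} to $\Sigma$, $M'$ and a nonempty $X\subseteq T$. The rule obtained has a head atom in $X$, so it is a modified version of some $r\in\Ground(\p)$. By Lemma~\ref{lem:prop}(2), all atoms of $r$ are demanded. Consequently $B^+(r)\subseteq T\setminus X$, $B^-(r)\subseteq F$ and $H(r)\subseteq X\cup F$.

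Taking $X$ to be a singleton also shows that $T\subseteq\Dem(M')$. Lemma~\ref{lem:ext} now gives the required $M$.
\end{proof}

\subsubsection{Completeness of the Signed Method}

We cannot start from an arbitrary stable model of $\p$.

\begin{example}
Let $\p$ consist of $q\derives\naf b$ and $b\vee c$, with the brave seed for $q$. The atom $b$ is $-$-demanded, but the disjunction has no trigger. In the only stable model of $\Sigma$, the atom $q$ is true and $b$ is false. The stable model $\{b\}$ of $\p$ has no counterpart.
\end{example}

We therefore choose the stable model while the demands are being generated, and grant each demand whenever this is still possible.

\begin{theorem}\label{thm:complete}
Let $G$ be a set of ground literals demanded by the seeds. If some stable model of $\p$ satisfies $G$, then some stable model of $\Sigma$ satisfies $G$.
\end{theorem}
\begin{proof}
We maintain a set $J$ of atoms, initially the seeds, and a set $K$ of literals, initially $G$. The following steps are performed, in any order, until neither applies.
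\begin{enumerate}
\item[(a)] Add to $J$ the missing head of a ground magic rule whose body is contained in $J$.
\item[(b)] Examine a literal $\ell$ that is demanded in $J$ and has not been examined before. If some stable model of $\p$ satisfies $K\cup\{\ell\}$, add $\ell$ to $K$. Otherwise call $\ell$ \emph{refused}. In both cases, all stable models satisfying $K$ now agree on the atom of $\ell$. Add that atom to $J$ if it is true in them.
\end{enumerate}
The process terminates, and $K$ is always satisfied by some stable model. Let $M$ be a stable model satisfying the final $K$, and let $M'$ be the final $J$. Then $M'$ is closed and
\begin{equation}\label{eq:agree}
M'\cap B_\p=M\cap\Dem(M').
\end{equation}
In particular, $M'$ satisfies $G$. If a modified version of $r$ has its positive body in $M'$, then all atoms of $r$ are demanded by Lemma~\ref{lem:prop}(2). So $M'$ agrees with $M$ on them and satisfies the rule. Hence $M'$ is a model of $\Sigma$.

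Let $L\subseteq M'$ be a model of $\Sigma^{M'}$. We must show that $L=M'$. Note that $L$ is closed and $L\cap B_\p\subseteq M$. Define
\[
T=\{a\in M\mid a\text{ is $+$-demanded in }L\},\qquad
F=\{a\notin L\mid a\text{ is $-$-demanded in }L\}.
\]

\emph{Claim 1: $T\subseteq L$, and (A2) holds.}
Let $X\subseteq T$ be nonempty with $T\setminus X\subseteq L$, and take $r$ as in \eqref{eq:support} for $\p$, $M$ and $X$. Some head atom of $r$ lies in $X$, so $L$ contains a supporting trigger led by that atom. If $B^+(r)\not\subseteq L$, Lemma~\ref{lem:prop}(3) gives a $+$-demanded atom in $B^+(r)\setminus L$. This atom lies in $M\setminus X$, hence in $T\setminus X\subseteq L$, a contradiction. Thus $B^+(r)\subseteq L$.

By Lemma~\ref{lem:prop}(2), the atoms of $B^+(r)$ are $+$-demanded in $L$, while the negated atoms and the other head atoms are $-$-demanded. Together with \eqref{eq:support}, this gives
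\begin{equation}\label{eq:a2}
B^+(r)\subseteq T\setminus X,\qquad B^-(r)\subseteq F,\qquad H(r)\subseteq X\cup F.
\end{equation}
Moreover, $B^-(r)\cap M'=\emptyset$, so the modified rule is present in the reduct, and its body is true in $L$. Therefore $L$ meets $H(r)$, and so it meets $X$. This conclusion is impossible for $X=T\setminus L$, which must therefore be empty. It follows that \eqref{eq:a2} is available for every nonempty $X\subseteq T$.

\emph{Claim 2: (A1) holds.}
Let $H(r)\subseteq F$. Then $L$ contains a blocking trigger of $r$. If $B^+(r)\not\subseteq L$, then $B^+(r)$ meets $F$ by Lemma~\ref{lem:prop}(3). Otherwise the modified rule cannot be present in the reduct, because $L$ would violate it. So some $c\in B^-(r)$ lies in $M'$, and hence in $M$. By Lemma~\ref{lem:prop}(2), $c$ is $+$-demanded in $L$. Thus $c\in T$.

Since $T\subseteq L$, the sets $T$ and $F$ are disjoint, and $\langle T,F\rangle$ is an autarky. Let $M^*$ be a stable model of $\p$ given by Lemma~\ref{lem:ext}. Then
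\begin{equation}\label{eq:star}
\text{every literal that is demanded in $L$ and true in $M$ is true in $M^*$.}
\end{equation}
Indeed, its atom lies in $T$ if the literal is positive, and in $F$ if it is negative.

Suppose that $L\ne M'$, and let $x$ be the first atom added to $J$ that is not in $L$. Since $L$ is closed, $x$ was added in step (b), while some literal $\ell$ was being examined. Just before this step we had $J\subseteq L$. So $\ell$ and all literals of the current set $K$ are demanded in $L$. By \eqref{eq:star}, $M^*$ satisfies this set $K$.

If $\ell=x$, then $x\in T\subseteq L$, a contradiction. If $\ell=\naf x$, then $\ell$ was refused, because $x$ was added. But $x\in F$, so $M^*$ satisfies $K\cup\{\ell\}$, which contradicts the refusal. Hence $L=M'$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $\p$ be a stratified program and $\Q$ a query. For every SIPS and every set of EDB facts, $\SDMS$ with the brave seed preserves the brave answers to $\Q$, and $\SDMS$ with the cautious seed preserves the cautious answers. With both seeds, $\p$ and its rewriting have the same restrictions of stable models to the instances of $\Q$.
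\end{theorem}
\begin{proof}
Each seed demands all instances of $\Q$. By Theorem~\ref{thm:sound}, every stable model of the rewriting agrees on these instances with a stable model of $\p$. For the converse, apply Theorem~\ref{thm:complete} with $G=\{a\}$ for a brave answer $a$, and with $G=\{\naf a\}$ for an instance $a$ that is not a cautious answer. With both seeds, let $G$ be the set of all literals over instances of $\Q$ that hold in a given stable model.
\end{proof}

\subsection{Comparison with Dynamic Magic Sets}

Let $|J|_\pm$ denote the set obtained from $J$ by erasing the signs of its magic atoms.

\begin{theorem}\label{thm:dom}
Let $\Sigma$ be the $\SDMS$ rewriting of a stratified program $\p$ with one or both seeds for $\Q$, and let $\Delta=\DMS(\Q,\p)$ use the same SIPS.
\begin{enumerate}
\item $|\Env(\Sigma)|_\pm\subseteq\Env(\Delta)$. If $r\in\Ground(\p)$ has a modified version in $\Inst(\Sigma)$, then it has one in $\Inst(\Delta)$.
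\item There is an injection $\iota$ from the stable models of $\Sigma$ to those of $\Delta$ such that $|M'|_\pm\subseteq\iota(M')$ for all $M'$.
\end{enumerate}
\end{theorem}
\begin{proof}
By induction on the run of the algorithm, every magic rule of $\Sigma$ becomes a magic rule of $\Delta$ when we erase the signs and keep only the leader's atom from the trigger.

(1) Use induction on the construction of $\Env(\Sigma)$. Magic rules are covered by the observation above. Consider a modified version of $r$ whose positive body, without signs, is contained in $\Env(\Delta)$. The magic rules of $\Delta$ for the same leader derive the magic atoms of the other head atoms. So a modified version of $r$ belongs to $\Inst(\Delta)$, and $H(r)\subseteq\Env(\Delta)$.

(2) For a stable model $M$ of $\p$, let $V(M)$ be the least closed set that contains every atom of $M$ that it demands. The same observation gives $|V(M)|_\pm\subseteq\var(M)$.

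Given $M'$, choose $M$ as in Theorem~\ref{thm:sound}. Then $V(M)\subseteq M'$ by leastness. Consider a modified rule of $\Sigma^{M'}$ whose body is contained in $V(M)$. One of its head atoms lies in $M'$, and hence in $M$. By Lemma~\ref{lem:prop}(2) this atom is demanded in $V(M)$, so it lies in $V(M)$. Thus $V(M)$ is a model of $\Sigma^{M'}$, and $M'=V(M)$. Put $\iota(M')=\var(M)$, which is stable by Lemma~\ref{lem:variant}.

If $\var(M_1)=\var(M_2)$, then $M_1$ and $M_2$ agree on the EDB atoms and on all atoms matched in this common variant. These include all atoms demanded in $V(M_1)$ or $V(M_2)$. By leastness, each of $V(M_1)$ and $V(M_2)$ contains the other. So $\iota$ is injective.
\end{proof}

\section{Optimality Result}\label{sec:opt}

We now ask whether any rewriting can be more selective than $\SDMS$.

\subsection{Free Programs and Their Competitors}

\begin{definition}[Free Programs]
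A stratified program is \emph{free} if each of its rules $r$ has the form
\[
p_1(\bar X_1)\vee\dots\vee p_n(\bar X_n)\derives e_r(\bar Z),\ q_1(\bar Y_1),\dots,q_j(\bar Y_j),\ \naf q_{j+1}(\bar Y_{j+1}),\dots,\naf q_m(\bar Y_m),
\]
where the \emph{guard} $e_r$ is an EDB predicate that occurs nowhere else, $\bar Z$ is a list of distinct variables, and the $p_i$ and $q_i$ are IDB predicates of positive arity. The lists $\bar X_1,\dots,\bar Y_m$ consist of variables of $\bar Z$, and no variable occurs twice in their concatenation.
\end{definition}

The program of Example~\ref{ex:sc} is free. In addition, every ground stratified program can be stored as a database for a free program. Atoms become constants, there is one unary IDB predicate for each level, and there is one guard for each shape of rule.

For a constant-free stratified program $\p$, its \emph{open version} $\p^\circ$ is obtained by adding, for every IDB predicate $p$, the rules
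\[
p(\bar X)\derives \inp_p(\bar X).\qquad
\fail\derives \want_p(\bar X),\ \naf p(\bar X).\qquad
\fail\derives \avoid_p(\bar X),\ p(\bar X).
\]
Here $\fail$ is a new IDB predicate, and the other new predicates are EDB. An \emph{input} $I$ is a set of $\inp$-facts. A \emph{database} $D$ is a set of facts over the other EDB predicates. Its $\want$- and $\avoid$-facts form the \emph{goal}, a conjunction of ground literals. Thus $\fail$ is a cautious answer of $\p^\circ\cup D\cup I$ exactly when $\p$, with the given facts, has no stable model satisfying the goal.

A \emph{competitor} is any program $\Pi$ that has the same cautious answer to $\fail$ as $\p^\circ$ for all $D$ and $I$, and whose heads contain no EDB predicate of $\p^\circ$. It may use constants, disjunction, unstratified negation, and auxiliary predicates of any arity. It may be designed for the particular program $\p$.

We consider instantiation when $D$ is known and the input is still open. Let $I_D$ be the set of all $\inp$-facts over the constants of $D$, and put
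\[
\Inst(\Pi,D)=\Inst(\Pi\cup D\cup I_D)\setminus(D\cup I_D).
\]
This ground program serves for every later input $I\subseteq I_D$. Its size $\|\Inst(\Pi,D)\|$ is its number of atom occurrences. Let $\Read(\Pi,D)$ be the set of facts of $D$ that occur, positively or negatively, in the body of one of its rules.

\begin{definition}[Needed Facts]
A fact $f\in D$ is \emph{decisive} in $D$ if, for some $I\subseteq I_D$, removing $f$ from $\p^\circ\cup D\cup I$ changes the cautious answer to $\fail$. A fact $f\in D$ is \emph{needed} if $f=h(f_0)$, where $f_0$ is decisive in some database $D_0$ and $h$ is a map on constants with $h(D_0)\subseteq D$. The set of needed facts is $\Need(D)$.
\end{definition}

In a free program, and in the added rules, there is exactly one EDB atom per rule. A SIPS is \emph{guard-first} if this atom precedes all other atoms except the leader, and binds all its variables. The order of the other atoms is arbitrary.

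\begin{theorem}\label{thm:opt}
Let $\p$ be a free program, and let $\Sigma$ be the $\SDMS$ rewriting of $\p^\circ$ with the cautious seed for $\fail$ and a guard-first SIPS. Then $\Sigma$ is a competitor. There is a constant $c$, depending only on $\p$, such that for every competitor $\Pi$ and every database $D$,
\[
\Read(\Sigma,D)=\Need(D)\subseteq\Read(\Pi,D)
\quad\text{and}\quad
\|\Inst(\Sigma,D)\|\le c\,\bigl(1+\|\Inst(\Pi,D)\|\bigr).
\]
\end{theorem}

For instance, take the free program $v(X)\vee v(Y)\derives e(X,Y)$, a path $e(1,2),\dots,e(n-1,n)$, and the goal $\want_v(1)$. Then $\Sigma$ reads one edge, whereas $\DMS$ reads all of them.

\subsection{Proof of Optimality}

The lower bound does not require freeness.

\begin{lemma}\label{lem:lower}
For every constant-free stratified $\p$, every competitor $\Pi$ and every database $D$, we have $\Need(D)\subseteq\Read(\Pi,D)$.
\end{lemma}
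\begin{proof}
Let $f_0$ be decisive in $D_0$ for the input $I$, and let $h(D_0)\subseteq D$. Since $\p^\circ$ has no constants, we may assume that $D_0$ shares no constant with $\Pi$. Extend $h$ by the identity on the constants of $\Pi$.

The programs $\Pi\cup D_0\cup I$ and $\Pi\cup(D_0\setminus\{f_0\})\cup I$ give different answers. In both of them, $\Pi$ can be replaced by $\Inst(\Pi,D_0)$ without changing the stable models. If $f_0$ did not occur in $\Inst(\Pi,D_0)$, their stable models would differ only in $f_0$. Hence $f_0\in\Read(\Pi,D_0)$.

We have $h(D_0\cup I_{D_0})\subseteq D\cup I_D$. By induction, $h$ maps the envelope of $\Pi\cup D_0\cup I_{D_0}$ into that of $\Pi\cup D\cup I_D$. It therefore maps $\Inst(\Pi,D_0)$ into $\Inst(\Pi,D)$, and $h(f_0)\in\Read(\Pi,D)$.
\end{proof}

For the converse, we unfold the derivation of a trigger into a database on which the triggered rule alone determines the answer.

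\begin{lemma}\label{lem:upper}
Under the hypotheses of Theorem~\ref{thm:opt}, $\Read(\Sigma,D)\subseteq\Need(D)$.
\end{lemma}
\begin{proof}
Every goal fact is needed. A fact $\want_p(\bar z)$ with distinct constants is decisive in the database consisting only of that fact, for the empty input. The same holds for $\avoid_p(\bar z)$ with the input $\{\inp_p(\bar z)\}$. Every goal fact is an image of one of these.

Now let $f=e_r(\bar c)$ be a guard fact in $\Read(\Sigma,D)$, and let $E=\Env(\Sigma\cup D\cup I_D)$. The fact $f$ determines a ground instance of $r$, and $E$ contains a trigger of this instance.

\emph{Step 1: a tree of demands.}
Since the SIPS is guard-first, all adornments are fully bound, and every magic rule contains the EDB atom of its source rule. Each magic atom of $E$ other than the seed is therefore first derived in one of two ways. It may come from a goal fact, with sign $+$ for $\want$ and sign $-$ for $\avoid$. Or it may come from an instance of a rule of $\p$ whose guard fact lies in $D$ and whose trigger was derived earlier. In the second case it stems from an atom of that rule which is not a trigger atom. We call this atom the \emph{output}.

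Build a tree whose root is labelled by $f$ and its trigger. A node labelled by a guard fact and a trigger is a \emph{rule node}. It has one child for each trigger atom, recording how the corresponding magic atom was first derived. The child is either a leaf labelled by a goal fact, or a rule node with a designated output. The tree is finite, because children record earlier derivations.

\emph{Step 2: the database $D_0$.}
Give each rule node a copy of its guard fact with fresh, pairwise distinct constants. This determines a ground rule for the node. If a rule node is the child for a trigger atom $a$ of its parent, identify the arguments of its output with those of $a$, position by position. If a leaf is the child for $a$, give it a copy of its goal fact with the arguments of $a$. Let $D_0$ consist of all these facts, and let $f_0$ be the fact of the root. Mapping each constant to the one it copies gives a map $h$ with $h(D_0)\subseteq D$ and $h(f_0)=f$.

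The IDB atoms of a free rule have nonempty, disjoint lists of distinct variables, and an output is never a trigger atom of its own node. So the identifications merge only the intended pairs of atoms, and different rule nodes have different guard facts. The instances of rules of $\p$ with a guard in $D_0$ are exactly the rules of the nodes. Their IDB atoms are of two kinds.
\begin{itemize}
\item A \emph{link atom} is a trigger atom of exactly one node, its \emph{owner}, and carries the sign of that trigger. Its only other occurrence is as the output or goal of the corresponding child.
\item A \emph{side atom} occurs exactly once.
\end{itemize}
Let the input $I$ assert exactly the side atoms that occur in positive bodies. A negated side atom occurs in no head. Hence all body literals over side atoms are true in every stable model, with or without $f_0$. We say that a set of atoms \emph{respects} a link atom if it contains the atom when the sign is $+$ and omits it when the sign is $-$.

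\emph{Step 3: the goal forces all signs.}
Let $N$ be a stable model that satisfies the goal, either for $D_0\cup I$ or for $(D_0\setminus\{f_0\})\cup I$. We show, from the leaves upwards, that $N$ respects every link atom. For a link atom attached to a leaf, this is what the goal says. Consider a rule node other than the root, and assume that $N$ respects its trigger atoms.

If the trigger is supporting, its trigger atom $a$ is true. An output with sign $+$ is never a head atom, so the rule of this node is the only one that can derive $a$. By \eqref{eq:support} with $X=\{a\}$, its body is true and its other head atoms are false. Thus $N$ respects the output.

If the trigger is blocking, all head atoms are false, so the body is false. The guard and all literals over side atoms are true. Hence the literal over the output is false, and again $N$ respects the output.

\emph{Step 4: a candidate model.}
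Let $N_0$ consist of the EDB facts, the atoms asserted by $I$, and the link atoms with sign $+$. This set satisfies the goal. The rule of each supporting node has a true body in $N_0$, and its trigger atom is its only true head atom. The rule of each blocking node other than the root has a false body. So $N_0$ is a model for $D_0\cup I$ if the root is supporting. If the root is blocking, then $N_0\setminus\{f_0\}$ is a model for $(D_0\setminus\{f_0\})\cup I$.

In both cases this model is stable. Let $L$ be a subset of it that satisfies the reduct. Then $L$ contains the facts and the atoms asserted by $I$. It also contains each link atom with sign $+$, by induction on the depth of the owner. Indeed, the positive body of the owner consists of its guard, asserted side atoms, and possibly its output, which is owned by its parent.

\emph{Step 5: $f_0$ is decisive.}
Suppose that the root is supporting. With $f_0$, the goal is satisfiable by Step~4. Without $f_0$, no rule can derive the trigger atom of the root, so the goal is unsatisfiable by Step~3.

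Suppose that the root is blocking. Without $f_0$, the goal is satisfiable by Step~4. With $f_0$, the rule of the root has a true body, because all its IDB body atoms are side atoms. By Step~3, the goal forces its head to be false. So the goal is unsatisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The program $\p^\circ$ is stratified, so $\Sigma$ is a competitor by Theorem~\ref{thm:equiv}. The statement about $\Read$ follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}.

Apart from the seed and the modified input rules, every rule of $\Sigma$ has a guard or goal atom in its body that contains all its variables. It therefore has at most one instance in $\Inst(\Sigma,D)$ per fact of $\Read(\Sigma,D)$. There is at most one instantiated input rule per magic atom, and each such magic atom is the head of an instance just counted. Thus $\|\Inst(\Sigma,D)\|\le c\,(1+|\Read(\Sigma,D)|)$ for a constant $c$ that depends only on $\p$. Finally, $|\Read(\Sigma,D)|\le|\Read(\Pi,D)|\le\|\Inst(\Pi,D)\|$.
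\end{proof}

\subsection{Programs That Are Not Free}

For general programs, the lower bound of Lemma~\ref{lem:lower} need not be attainable by any method.

\begin{proposition}\label{prop:sharp}
There is a constant-free, negation-free program for which deciding whether a fact is needed is $\mathrm{coNP}$-hard. Unless $\mathrm{P}=\mathrm{NP}$, no competitor for this program reads exactly the needed facts on all databases.
\end{proposition}
\begin{proof}
Take the following rules, for $i=1,2,3$:
\[
\begin{array}{ll}
on(X)\derives start(X). & c_1(X)\vee c_2(X)\vee c_3(X)\derives on(X).\\
on(Y)\derives e(X,Y),\ on(X). & on(X)\derives c_i(X).\\
on(X)\derives e(X,Y),\ on(Y). & bad(X)\derives e(X,Y),\ c_i(X),\ c_i(Y).
\end{array}
\]
Given a connected graph with a vertex $v$, let $D$ consist of its edges, the fact $start(v)$, and the facts $\avoid_{bad}(u)$ for all vertices $u$. For a negation-free program, a goal consisting of negative literals holds in some stable model if and only if it holds in some model. If the graph is not $3$-colorable, then $start(v)$ is decisive in $D$ for the empty input.

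Suppose that the graph has a $3$-coloring $\chi$. Let $h(D_0)\subseteq D$ and $start(v_0)\in D_0$, and fix any input. Removing $start(v_0)$ cannot make the goal unsatisfiable. Conversely, let $N$ be a model that satisfies the goal without this fact. If $on(v_0)\in N$, we can simply add the fact. Otherwise $N$ contains no $on$- or $c_i$-atom in the connected component of $v_0$. Adding $start(v_0)$, together with $on(u)$ and $c_{\chi(h(u))}(u)$ for all $u$ in this component, gives a model that satisfies the goal. So $start(v_0)$ is not decisive.

Hence $start(v)$ is needed if and only if the graph is not $3$-colorable. For a fixed $\Pi$, however, $\Read(\Pi,D)$ is computable in polynomial time.
\end{proof}

\section{Locality and Application to Data Integration}\label{sec:local}

\subsection{Length of Propagation}

A \emph{chain} is a sequence of ground magic atoms that starts with a seed, and in which each further atom is the head of a magic rule whose trigger contains the previous one. A step of a chain is \emph{head-to-head} if its magic rule was generated for a head atom. In this subsection, the IDB predicates have levels $0,\dots,k-1$, and the head predicates of each rule have the same level, as in Przymusinski's definition of stratification \cite{Pr}.

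\begin{proposition}\label{prop:once}
Every chain has at most one head-to-head step on each level. In a negation-free program, a chain has at most one such step if it starts with a brave seed, and none if it starts with a cautious seed.
\end{proposition}
\begin{proof}
Levels never increase along a chain. A head-to-head step changes the sign from $+$ to $-$. The sign can return to $+$ only through a negated body atom, and such a step lowers the level.
\end{proof}

Call a program \emph{hierarchical} if, in addition, every IDB body predicate of a rule has a lower level than its head. Call it \emph{connected} if, in every rule with an IDB head, each head atom contains a variable, and the positive EDB atoms contain all variables and are connected through shared variables. A SIPS is \emph{EDB-first} if the positive EDB atoms bind all their variables and precede all IDB atoms other than the leader. The \emph{degree} of a set of facts is the largest number of facts in which one constant occurs.

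\begin{theorem}\label{thm:local}
Fix a hierarchical connected program and an EDB-first SIPS. For a ground query, brave or cautious, and EDB facts of degree at most $d\ge2$, the instantiation of the $\SDMS$ rewriting has $d^{O(1)}$ rules besides the EDB facts. The bound does not depend on the number of facts.
\end{theorem}
\begin{proof}
Give a magic atom of level $i$ the weight $2i+1$ if its sign is $+$, and $2i$ otherwise. Every step of a chain lowers the weight, so a chain has at most $2k$ atoms.

All adornments are fully bound. Every magic or modified rule contains the magic atom of its leader and all positive EDB atoms of its source rule. Suppose that there are at most $w$ such EDB atoms per rule. Fixing the ground leader fixes at least one variable. By connectedness, the EDB atoms can then be matched one after another, each in at most $d$ ways. So each magic atom leads $O(d^w)$ instantiated rules. Every magic atom in the envelope is reached from the seed by a chain of leaders. The total number of rules is therefore $O(d^{2kw})$.
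\end{proof}

\subsection{Consistent Query Answering}

The encoding of key and exclusion dependencies in \cite[Section 6]{AFGL} uses conflict rules and collection rules of the forms
\[
r_{out}(\bar x)\vee s_{out}(\bar y)\derives r_D(\bar x),\ s_D(\bar y),\ \varphi
\qquad\text{and}\qquad
r(\bar x)\derives r_D(\bar x),\ \naf r_{out}(\bar x).
\]
Here $\varphi$ consists of comparisons. We regard the comparisons and the retrieved relations $r_D$ as EDB relations. Consistent answers to a conjunctive query are the cautious answers of this program.

Under $\SDMS$, the cautious seed generates $-$-demands for the query relations. These generate $+$-demands for the corresponding $out$-atoms, which in turn generate $-$-demands for the $out$-atoms in conflict with them. Propagation stops there, because conflict rules have no IDB body atoms. With an EDB-first SIPS, only the tuples demanded by the query and the tuples in direct conflict with them occur in instantiated conflict rules. In contrast, $\DMS$ follows conflicts transitively.

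\begin{proposition}\label{prop:sep}
Consider the cautious query $r(1,1)$ for the program
\[
\begin{array}{l}
r_{out}(X,Y)\vee s_{out}(X,Z)\derives r_D(X,Y),\ s_D(X,Z).\\
r_{out}(X,Y)\vee s_{out}(Z,Y)\derives r_D(X,Y),\ s_D(Z,Y).\\
r(X,Y)\derives r_D(X,Y),\ \naf r_{out}(X,Y).
\end{array}
\]
with the facts $r_D(i,i)$ and $s_D(i,i+1)$ for $1\le i\le n$. With an EDB-first SIPS, $\SDMS$ instantiates one conflict rule and has two stable models. With any SIPS, $\DMS$ instantiates $2n-1$ conflict rules of the source program and has at least $2^{\lfloor 2n/3\rfloor}$ stable models.
\end{proposition}
\begin{proof}
The conflicts form the path $r_{out}(1,1),\ s_{out}(1,2),\ r_{out}(2,2),\ \dots,\ s_{out}(n,n+1)$ on $2n$ atoms. Besides the seed, $\SDMS$ derives only a $+$-demand for the first atom and a $-$-demand for the second. So only the first conflict is triggered, and there are two stable models.

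For $\DMS$, the seed yields a magic atom that matches $r_{out}(1,1)$. If an atom of the path is matched, then so are its neighbors, since the other body atoms of the relevant magic rules are true EDB atoms. Thus all $2n$ atoms are matched, both in the envelope and in every variant. All conflict rules are instantiated, and distinct stable models of the source program have distinct variants.

These stable models correspond to the maximal independent sets of the path, which consist of the false $out$-atoms. Choose one vertex from each pair of positions $\{3i+1,3i+2\}$ with $0\le i<\lfloor 2n/3\rfloor$. Each choice is independent, and different choices extend to different maximal independent sets. Lemma~\ref{lem:variant} completes the proof.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Magic Sets for Datalog.}
Magic Sets were introduced in \cite{BMSU}. Beeri and Ramakrishnan \cite{BR} proved an optimality property relative to methods that follow a given SIPS. Theorem~\ref{thm:opt} concerns a narrower class of source programs, but includes disjunction and negation and imposes no evaluation strategy on the competitor. Later work controls the recursion introduced by the rewriting \cite{ALVZ} and studies the complementary technique of static filtering \cite{HK}.

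\paragraph{Magic Sets under stable models.}
The methods of \cite{Gr,AFGL} use unsigned magic predicates and close them under head-to-head propagation. Adornments, SIPSes, and the idea of leaving standard atoms unadorned are taken from \cite{AFGL}. The method $\DMS$ is also correct for super-coherent programs, which have a stable model after the addition of any facts \cite{AF}. This does not carry over to $\SDMS$. The super-coherent program $b\vee c\derives\naf c$ has $b$ as a cautious answer, but the cautious seed for $b$ triggers no rule.

\paragraph{Goal-directed reasoning with disjunction.}
SATCHMORE \cite{LRW} uses a clause only when all its head literals are relevant. Non-Horn magic sets \cite{HIOK} implement such a test by rewriting; see \cite{OIH} for the relation between the two. On negation-free programs with a cautious seed, our blocking triggers specialize to this idea. Those works concern classical refutation, in which the minimality of models plays no role.

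Johnson \cite{Jo99,Jo03} constructs cyclic strong covers by top-down search and proves that they extend to perfect models. His work supplies the semantic idea behind Lemma~\ref{lem:ext}. It does not give a Magic Set rewriting or a lower bound for equivalent programs. The term autarky is borrowed from satisfiability testing \cite{MS}, and signed dependencies in logic programs go back at least to Kunen \cite{Ku}.

\paragraph{Applications.}
Specialized procedures for inconsistent data already restrict attention to the conflicts near a query \cite{CM,BBG}. Other forms of localization are developed in \cite{EFGL,BBJM}. We do not claim the locality of repairs as new. Section~\ref{sec:local} shows that a general rewriting obtains it from the declarative encoding alone.

\section{Conclusion}\label{sec:concl}

For stratified disjunctive programs, query answering does not require the closure of relevance under head-to-head propagation. It is enough to record whether each atom is wanted true or false. The resulting method is correct for every SIPS and at least as selective as Dynamic Magic Sets. For free programs with conjunctive goals and open inputs, it reads exactly the facts that every equivalent program must read.

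Our results concern the size of instantiations and the stable models of the rewritten programs. We have not implemented the method, and we make no claim about the running time of particular solvers. The lower bound also does not cover instantiators that evaluate built-ins or use negation to discard rules. It remains open whether a comparable optimality theorem holds for the model search phase, and whether instance-optimal rewritings exist for larger classes of programs.

\end{document}
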